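# On the cluster points of the generalized Weiszfeld algorithm: a short proof, and a counterexample to convergence in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Drezner (2009) considers location costs that are twice differentiable, non-decreasing and concave in the squared distance. His main theorem states that the generalized Weiszfeld iterates converge to a local minimum or a saddle point, unless one of them is a local maximum. We show that this statement is false in every dimension $m\ge3$: the iterates can fail to converge, even for infinitely differentiable costs. We give a short proof that the conclusion holds for every cluster point, provided that the iterates are defined and avoid the demand points. The whole sequence converges if, in addition, the stationary points are countable, the demand points are collinear, the objective is convex, or the costs are analytic at positive distances. Convergence in the plane without any additional assumption is not settled here.

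**Keywords** Location · Weiszfeld algorithm · Convergence · Counterexample

## 1 Introduction

Weiszfeld (1937) minimized a sum of distances by repeatedly computing a weighted center of gravity. Following Morris (1981), Drezner (2009) analyzed the same procedure for general costs of distance. The procedure is a case of iteratively reweighted least squares (Aftab and Hartley 2015), and with identical costs it is the mean shift algorithm. Convergence of mean shift has been proved for finitely many stationary points (Li et al. 2007), on the line (Aliyari Ghassabeh 2013), and under a Łojasiewicz inequality (Yamasaki and Tanaka 2023). Pastor et al. (2026) describe the general question as open.

For demand points $A_1,\dots,A_n\in\mathbb R^m$, the function to be minimized is

$$f(X)=\sum_{i=1}^n f_i(\|X-A_i\|),\qquad f_i(d)=\phi_i(d^2). \tag{1}$$

Put $w_i(X)=\phi_i'(\|X-A_i\|^2)$ and $W(X)=\sum_i w_i(X)$. The generalized Weiszfeld algorithm (GWA) is the iteration $X_{k+1}=T(X_k)$, where

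$$T(X)=\frac{\sum_i w_i(X)A_i}{W(X)}=X-\frac{\nabla f(X)}{2W(X)}. \tag{2}$$

As in Drezner (2009), we consider runs for which the iteration is defined: no $X_k$ is a demand point, and $W(X_k)\neq0$.

Theorem 2 of Drezner (2009) assumes that each $\phi_i$ is non-decreasing, concave, and twice differentiable except possibly at zero. Unless some iterate is a local maximum, it asserts two things:

1. Every cluster point of the iterates is a local minimum or a saddle point.
2. There is only one cluster point.

The second assertion is false for $m\ge3$, so **the theorem cannot be proved at its stated strength**. In Sect. 2 we derive the first assertion from a single inequality, including the case of a cluster point at a demand point. We then prove the second assertion under any one of four additional conditions. Sect. 3 contains the counterexample.

## 2 A convergence proof

Throughout this section, each $\phi_i:[0,\infty)\to\mathbb R$ is non-decreasing, concave, and differentiable on $(0,\infty)$, and the iteration is defined in the sense above. Then $\phi_i'$ is non-negative and continuous on $(0,\infty)$. The objective is lower semicontinuous and is bounded below by $\sum_i\phi_i(0)$.

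Since $f$ may have no gradient at a demand point, we call a point $Z$ *stationary* if

$$\Big\|2\sum_{i:\,A_i\ne Z}w_i(Z)(A_i-Z)\Big\|\le\limsup_{d\downarrow0}\sum_{i:\,A_i=Z}f_i'(d). \tag{3}$$

Away from the demand points, (3) says that $\nabla f(Z)=0$. At a demand point it is the usual first order condition (compare Drezner 2009, Sect. 3). A *saddle point* is a stationary point that is neither a local minimum nor a local maximum.

**Lemma 1** *If $T(X)$ is defined, then for every $Z$,*

$$f(Z)-f(X)\le W(X)\big(\|Z-T(X)\|^2-\|X-T(X)\|^2\big). \tag{4}$$

*Proof* A concave function lies below its tangents, so the left side is at most $\sum_i w_i(X)(\|Z-A_i\|^2-\|X-A_i\|^2)$. Expanding the squares and using (2) shows that this sum equals the right side. □

**Theorem 1** *The iterates are bounded and $\|X_{k+1}-X_k\|\to0$. Unless some iterate is a local maximum, every cluster point is a local minimum or a saddle point.*

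*Proof* By (2), all iterates after the first lie in the convex hull of the demand points. If $X_{k+1}=X_k$ for some $k$, the sequence stays at an iterate where $\nabla f=0$, and we are done. Otherwise, (4) gives, for every $k$,

$$f(X_k)-f(X_{k+1})\ge W(X_k)\|X_{k+1}-X_k\|^2>0. \tag{5}$$

For $k\ge2$, (4) also gives

$$0<f(X_1)-f(X_2)\le f(X_1)-f(X_k)\le W(X_k)\|X_1-X_{k+1}\|^2 .$$

Hence $W(X_k)$ is bounded away from zero, and summing (5) shows that $\|X_{k+1}-X_k\|\to0$.

Let $Z$ be a cluster point. Strict descent and lower semicontinuity give

$$f(X_k)>f(Z)\quad\text{for all }k, \tag{6}$$

so $Z$ is neither a local maximum nor an iterate. Thus the distances $r_k=\|X_k-Z\|$ are positive and have infimum zero. Consider the infinitely many $k$ with $r_{k+1}<\min(r_1,\dots,r_k)$. Along these indices $r_{k+1}\to0$, hence also $r_k\to0$, and

$$\Big\|2\sum_{i:\,A_i\ne Z}w_i(X_k)(A_i-Z)\Big\|=2W(X_k)\,r_{k+1}\le 2W(X_k)\,r_k=\sum_{i:\,A_i=Z}f_i'(r_k)+o(1).$$

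Passing to the limit gives (3). □

The next theorem gives conditions for the cluster point to be unique. Part (d), and nothing else in this paper, uses the gradient inequality of Łojasiewicz (1965): if $f$ is real analytic near $Z$, there are $c,\rho>0$ and $0<\gamma<1$ such that

$$\|\nabla f(X)\|\ge c\,|f(X)-f(Z)|^{1-\gamma}\quad\text{whenever }\|X-Z\|<\rho. \tag{7}$$

**Theorem 2** *Suppose, in addition, that one of the following holds:*

(a) *$f$ has at most countably many stationary points;*

(b) *the demand points are collinear;*

(c) *$f$ is convex;*

(d) *every $\phi_i$ is real analytic on $(0,\infty)$.*

*Then the whole sequence converges. Its limit is a local minimum or a saddle point, unless some iterate is a local maximum.*

*Proof* By Theorem 1 it suffices to prove convergence. Suppose that there are two cluster points $Z\ne Z'$. Then (5) and (6) hold. Every sphere about $Z$ with radius between $0$ and $\|Z-Z'\|$ is crossed infinitely often by steps whose lengths tend to zero, so it contains a cluster point. There are therefore uncountably many cluster points. We derive a contradiction in each case, again writing $r_k=\|X_k-Z\|$.

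(a) All these cluster points are stationary.

(b) The iterates after the first lie on one line. By the same crossing argument, every point between $Z$ and $Z'$ is a cluster point. Since the steps tend to zero, one of these points is an iterate, contrary to (6).

(c) Convexity gives $f(X_k)-f(Z)\le 2W(X_k)(X_k-X_{k+1})\cdot(X_k-Z)$. Subtracting (5) and using (6), we get

$$0<f(X_{k+1})-f(Z)\le W(X_k)(r_k^2-r_{k+1}^2).$$

Thus $r_k$ decreases, and $X_k\to Z$.

(d) Choose the cluster point $Z$ so that it is not a demand point. Then (7) applies, and $e_k=f(X_k)-f(Z)$ decreases to zero. By (2) and (5), $e_k-e_{k+1}\ge\frac12\|\nabla f(X_k)\|\,\|X_{k+1}-X_k\|$. Whenever $r_k<\rho$, concavity of $t^\gamma$ therefore gives

$$e_k^\gamma-e_{k+1}^\gamma\ge\gamma e_k^{\gamma-1}(e_k-e_{k+1})\ge\tfrac12c\gamma\,\|X_{k+1}-X_k\|.$$

Start at an index with $r_k+2e_k^\gamma/(c\gamma)<\rho$. By induction and telescoping, all later iterates stay within distance $\rho$ of $Z$, and their steps have finite total length. Hence the sequence converges. □

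### 2.1 Comments

1. Lemma 1 is the quadratic majorization of Drezner (2009), with the square completed. Keeping the square in (5) makes his chain of eight lemmas, two corollaries and a preliminary theorem unnecessary. Neither second derivatives nor continuity of $T$ are used.

2. Away from the demand points, the conclusion of Theorem 1 is essentially known (Drezner 2009; see also Aftab and Hartley 2015). Comparing $r_{k+1}$ with $r_k$ near a demand point is an idea of Kuhn (1973). Here it treats all cluster points at once.

3. The arguments in Theorem 2 are adapted from earlier work. The crossing argument goes back to Ostrowski (1966). Parts (a), (b) and (d) parallel the mean shift results cited in Sect. 1. Part (c) follows Beck and Sabach (2015), and the telescoping in (d) follows Absil et al. (2005). The device of choosing a cluster point away from the singularities appears in Neumayer et al. (2019).

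4. The gap in Drezner's proof is the passage from a subsequence to the whole sequence. Continuity of $T$ at a fixed point $Z$ keeps any fixed number of further iterates near $Z$, once an iterate is close enough. It does not prevent a slow drift over many iterations.

### 2.2 Examples

Theorem 2(d) applies to the following costs from Drezner (2009), with non-negative coefficients and $0<\lambda\le2$. His convergence claim is therefore correct for them in every dimension.

- The costs $wd^\lambda$, $w(1-e^{-\alpha d^\lambda})$ and $-b/(1+hd^\lambda)$. Each is a non-decreasing concave function of $(d^2)^{\lambda/2}$.
- The cost $\alpha d+w\sqrt{ad^2+bd+c}$ with $b^2\ge4ac$, which is non-decreasing and concave in $d$.
- Any of these with $d^2$ replaced by $d^2+\epsilon$, where $\epsilon>0$.

## 3 A counterexample

**Theorem 3** *For every $m\ge3$ there are 36 demand points in $\mathbb R^m$, functions $\phi_i\in C^\infty[0,\infty)$ with $\phi_i'>0\ge\phi_i''$, and a starting point, such that the GWA iterates are all defined, none is a demand point or a local maximum, and the sequence does not converge.*

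Smooth functions with non-convergent gradient trajectories are classical (see Absil et al. 2005). Fitting an objective to a prescribed path is also a familiar method (see Bolte and Pauwels 2022). The difficulty here is to stay within the form (1), with finitely many increasing concave costs. We know of no earlier example of this form.

It suffices to work in $\mathbb R^3$, because embedding the demand points and the starting point in $\mathbb R^m$ does not change the iterates. Write $X=(x,y,z)$. We first choose costs whose sum is $-2xz^3$ near the origin. Next we prescribe a path that oscillates along a circle. Finally we adjust two costs so that the GWA follows this path exactly. Below, "smooth" means $C^\infty$.

### 3.1 The demand points and the costs

The costs only need to be specified locally.

**Lemma 2** *Let $D>0$, and let $q$ be smooth near $0$ with $q'(0)>0>q''(0)$. There is a smooth $\phi$ on $\mathbb R$ with $\phi'>0\ge\phi''$ and $\phi(D+t)=q(t)$ for all small $|t|$.*

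*Proof* Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $0$. Choose its support so small that $q''<0$ there and $\int\chi|q''|<q'(0)$. Set $\phi''(D+t)=\chi(t)q''(t)$, extended by zero, with $\phi'(D)=q'(0)$ and $\phi(D)=q(0)$. □

Let $G_1$ be the set of 12 points obtained from $(1,0,1)$ by permuting coordinates and changing signs. Let $G_2$ be the set of 24 points obtained in the same way from $(1,0,2)$. The demand points are $G=G_1\cup G_2$. Put

$$s=\|X\|^2,\qquad t_A=\|X-A\|^2-\|A\|^2=s-2A\cdot X .$$

**Lemma 3** *There are polynomials $p_A$, $A\in G$, with $p_A'(0)>0>p_A''(0)$ and*

$$\sum_{A\in G}p_A(t_A)=-2xz^3. \tag{8}$$

*Proof* By symmetry, the averages of $t_A$, $t_A^2$, $t_A^3$ over either $G_j$ are

$$s,\qquad s^2+\tfrac43\|A\|^2s,\qquad s^3+4\|A\|^2s^2,$$

where $\|A\|^2=2$ on $G_1$ and $\|A\|^2=5$ on $G_2$. Consequently

$$\sum_{G_1}(32t_A-12t_A^2-2t_A^3)+\sum_{G_2}(40t_A-6t_A^2+t_A^3)=12(-28s^2-2s^3)+24(14s^2+s^3)=0.$$

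For $b=1,2$, the multinomial theorem gives

$$Q_b:=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,t_{(\sigma,0,b\sigma')}^4=192b\,s^2xz+256b\,x^3z+256b^3xz^3 .$$

Thus $(2Q_1-Q_2)/768=-2xz^3$. Adding this combination of fourth powers to the cubic polynomials above gives (8), and does not change their first two derivatives at zero. □

Let $V(X)=\sum_A p_A'(t_A)$, so that $V(0)>0$. Differentiating (8) gives $\sum_A p_A'(t_A)(X-A)=-(z^3,0,3xz^2)$. Hence, for every $Y$,

$$\sum_{A\in G}p_A'(t_A)(Y-A)=V(X)(Y-X)-(z^3,\,0,\,3xz^2). \tag{9}$$

The two costs to be adjusted belong to $B=(0,-1,1)$ and $C=(0,-1,-1)$. For every other $A\in G$, we now fix $\phi_A$ by applying Lemma 2 with $q=p_A$ and $D=\|A\|^2$.

### 3.2 The path

Near the origin, define

$$\theta=\frac{x}{1+y},\qquad u=t_B=s+2y-2z,\qquad \eta=\frac{z}{\big((1+y)V(X)\big)^{1/3}} . \tag{10}$$

These functions vanish at the origin, where their differentials $dx$, $2dy-2dz$ and $V(0)^{-1/3}dz$ are independent. They are therefore smooth coordinates on an open neighborhood $U$ of the origin. Shrink $U$ so that it lies in the open unit ball, $V>0$ on $U$, and $\phi_A(\|X-A\|^2)=p_A(t_A)$ on $U$ for all $A\ne B,C$. In particular, $U$ contains no demand point.

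To keep track of derivatives, let $S^a$ denote the smooth functions $F(\tau)$, defined for large $\tau$, such that $F^{(j)}(\tau)=O(\tau^{a-j})$ for every $j\ge0$. Vector functions are treated componentwise. The product rule, the mean value theorem and the chain rule give the following facts.

- If $F\in S^a$ and $H\in S^b$, then $FH\in S^{a+b}$.
- If $F\in S^a$, then $F(\tau+1)$ is in $S^a$, while $F'$ and $F(\tau+1)-F(\tau)$ are in $S^{a-1}$.
- If $F\in S^0$ takes values in a compact set near which $H$ is smooth, then $H\circ F\in S^0$.

For a small $\epsilon>0$, prescribe the coordinates of the path by

$$u(\tau)=\frac1{\log\tau},\qquad \eta(\tau)=\frac{\epsilon\cos\log\tau}{\tau^{1/3}},\qquad \theta(\tau)=\sum_{j=0}^\infty\big(\eta(1+j)^3-\eta(\tau+j)^3\big).$$

Here $u\in S^0$ and $\eta\in S^{-1/3}$. Since $\eta^3\in S^{-1}$, the series and its termwise derivatives converge locally uniformly, and $\theta^{(l)}(\tau)=O(\tau^{-l})$ for $l\ge1$. Telescoping gives

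$$\theta(\tau+1)-\theta(\tau)=\eta(\tau)^3. \tag{11}$$

We have $\eta(j)^3-\int_j^{j+1}\eta(\tau)^3\,d\tau=O(j^{-2})$. Hence, for integers $k\to\infty$ and a constant $c_0$,

$$\theta(k)=\sum_{j=1}^{k-1}\eta(j)^3=\epsilon^3\Big(\sin\log k-\tfrac13\sin^3\log k+c_0+o(1)\Big). \tag{12}$$

Thus $\theta$ is bounded, so $\theta\in S^0$. The sequence $\theta(k)$ does not converge, because $\log k$ tends to infinity with increments tending to zero.

Fix $\epsilon$ so small that $(\theta(\tau),u(\tau),\eta(\tau))$ lies, for all large $\tau$, in a closed cube within the coordinate image of $U$. Let $X(\tau)\in U$ be the point with these coordinates. Then $X\in S^0$, and its third component satisfies $z\in S^{-1/3}$ by (10).

### 3.3 Making the algorithm follow the path

In this subsection, $X=X(\tau)$ and $Y=X(\tau+1)$, and each $t_A$ is evaluated at $X$.

**Lemma 4** *There are $\alpha,\beta\in S^{-2/3}$ such that*

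$$\sum_{A\in G}p_A'(t_A)(Y-A)+\alpha\,(Y-B)+\beta\,(Y-C)=0. \tag{13}$$

*Proof* Denote the vector (9) by $R=(R_1,R_2,R_3)$, and write $Y=(Y_1,Y_2,Y_3)$. Since $Y-X\in S^{-1}$ and $z\in S^{-1/3}$, we have $R\in S^{-2/3}$. Define $\alpha,\beta\in S^{-2/3}$ by

$$\alpha+\beta=-\frac{R_2}{1+Y_2},\qquad \alpha-\beta=R_3+(\alpha+\beta)Y_3 .$$

Then the second and third components of (13) hold. It remains to check the scalar product with $N=(1,-\theta(\tau+1),0)$.

The definition of $\theta$ gives $N\cdot(Y-B)=N\cdot(Y-C)=0$. By (11), $N\cdot(X-B)=-(1+y)\eta^3$. Subtracting, we get $N\cdot(Y-X)=(1+y)\eta^3$. Therefore

$$N\cdot R=V(X)(1+y)\eta^3-z^3=0$$

by (10). □

**Lemma 5** *There are functions $h_B,h_C$, smooth near $0$ and vanishing at $0$ with all their derivatives, such that $h_B(t_B)=\alpha(\tau)$ and $h_C(t_C)=\beta(\tau)$ for all large $\tau$.*

*Proof* Along the path, $t_B=u$ and $t_C=u+4z$. Both tend to zero, and

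$$t_B'=-\frac1{\tau\log^2\tau},\qquad t_C'=-\frac{1-4z'\tau\log^2\tau}{\tau\log^2\tau}.$$

Since $\log^2\tau\in S^\kappa$ for every $\kappa>0$, we have $z'\tau\log^2\tau\in S^{-1/4}$. Let $t$ be either $t_B$ or $t_C$. It follows that $t'<0$ for large $\tau$, and that $1/t'\in S^{1+\kappa}$ for every $\kappa>0$. We may therefore use $t$ as the parameter. The required identities then define $h_B$ and $h_C$ as smooth functions of small $t>0$.

Differentiation with respect to $t$ is the operation $F\mapsto F'/t'$. For every $a>0$ it maps $S^{-a}$ into $S^{-a/2}$, as we see by taking $\kappa=a/2$. Since $\alpha,\beta\in S^{-2/3}$, the functions $h_B,h_C$ and all their derivatives tend to zero as $t\downarrow0$. Extending them by zero for $t\le0$ gives smooth functions. □

*Proof of Theorem 3* For $A=B,C$, put $q_A(t)=p_A(t)+\int_0^t h_A$. By Lemmas 3 and 5, $q_A'(0)>0>q_A''(0)$. Define $\phi_A$ by Lemma 2 with $q=q_A$ and $D=\|A\|^2$.

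Since $t_B,t_C\to0$, for all large $\tau$ the weights at $X(\tau)$ are

$$w_B=p_B'(t_B)+\alpha,\qquad w_C=p_C'(t_C)+\beta,\qquad w_A=p_A'(t_A)\quad(A\ne B,C).$$

They are positive, and (13) reads $\sum_A w_A(Y-A)=0$. That is,

$$T(X(\tau))=X(\tau+1).$$

Started at $X(k_0)$ for a large integer $k_0$, the GWA therefore produces $X(k_0),X(k_0+1),\dots$. These points lie in $U$, so none is a demand point. They are distinct, because $u$ is strictly decreasing. By (2), the gradient is non-zero at each of them, so none is a local maximum. They lie in a compact subset of $U$, and by (12) their $\theta$-coordinates do not converge. Hence the sequence does not converge. □

The cluster points in this example fill an arc of the circle $x^2+(y+1)^2=1$, $z=0$. They are all stationary, in agreement with Theorem 1.

## 4 Summary

Suppose that the costs are non-decreasing and concave in the squared distance, and differentiable at positive distances. For GWA runs that are defined and avoid the demand points, we proved the following.

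1. Every cluster point is a local minimum or a saddle point, unless some iterate is a local maximum. The proof is elementary and rests on inequality (4).
2. The whole sequence converges if the stationary points are countable, the demand points are collinear, the objective is convex, or the costs are analytic at positive distances.
3. Without an additional assumption, convergence can fail in every dimension $m\ge3$, even for smooth costs.

Theorem 2 of Drezner (2009) is thus true as stated for $m=1$ and false for $m\ge3$. For $m=2$, items 1 and 2 apply, but we have neither proved nor disproved convergence under his assumptions alone.
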